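# Linear Decoding Is Computationally Optimal for Heavily Loaded Digital Over-the-Air Computation with Random Codebooks, Assuming LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In massive digital over-the-air computation, devices share a random codebook, and the receiver estimates how many devices sent each codeword. These counts are integers, so far fewer channel uses than codewords can determine them. We show that efficient receivers cannot exploit this when collisions are heavy, unless the learning with errors (LWE) problem is easy. We consider one receive antenna, $N$ codewords, at most $\delta N$ real channel uses with $\delta<1$, and independent Poisson counts with polynomially bounded means of at least $N^\epsilon$. The codebook is either i.i.d. Gaussian with at least inverse-polynomial noise, or i.i.d. $\pm1$ with noise variance at least $N^\epsilon$. The noise is polynomially bounded. Under LWE, no polynomial-time decoder improves on the mean square error of the linear estimator by a constant factor, whatever the quantization codebook. Under subexponential LWE, $N^\epsilon$ can be replaced by a power of $\ln N$. There are then parameters for which efficient exact recovery needs $(1-o(1))N$ channel uses, while exhaustive search needs $\Theta(N\ln\ln N/\ln N)$.

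## I. Introduction

Federated edge learning requires a base station (BS) to add up the model updates of many devices. In the massive digital over-the-air computation (MD-AirComp) scheme of Qiao, Gao, Boloursaz Mashhadi and Gündüz [1], each device quantizes a block of its update and sends the matching column of a common random matrix. The BS estimates the histogram of the transmitted columns and computes the aggregate from it.

The decoder of [1] uses approximate message passing (AMP) with a prior supported on the integers, and is described there as near-optimal. This raises a basic question. An integer vector can be identified from far fewer equations than a real one. How much of that saving is available in polynomial time? We show that, for heavily loaded random codebooks and under a standard lattice assumption, asymptotically none of it is.

### A. Related Work

Multiplicity estimation is also studied as type-based unsourced multiple access [2]. For Gaussian matrices and a fixed prior, the minimum mean square error (MSE) is known [3], and it can be smaller than the MSE of AMP. AMP is optimal among first-order methods [4], but this does not constrain other algorithms. Indeed, lattice reduction recovers integer signals from very few measurements when the noise is exponentially small [5]. For random pooling designs, [6] gives evidence of a logarithmic gap between identifiability and efficient recovery. Designed matrices can be decoded efficiently from $o(N)$ noiseless measurements [7], so any general obstruction must use the randomness of the codebook.

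LWE is as hard as worst-case lattice problems, under quantum reductions [8], [9]. Continuous LWE [10], [11] carries this hardness to problems with Gaussian samples. The closest application we know is [12], which treats sparse regression for ill-conditioned Gaussian designs, and for isotropic designs when the signal is not identifiable. The reductions in [13] concern short near-kernel vectors of Gaussian matrices, without a planted signal. Lattice-based hardness of multi-antenna detection was proposed in [14] and disputed in [15].

Our reduction borrows the Gaussian lifting of LWE samples from [11], the passage from a matrix to its kernel from [16], and covariance completion with randomized rounding from [17]. Its Gaussian case can be read as a dual form of continuous LWE. To our knowledge, these works give neither hardness for i.i.d. $\pm1$ real measurements in the identifiable regime nor the exact leading constant of the best efficient MSE.

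### B. Contributions

The hardness results below assume LWE, one receive antenna, and the load and noise conditions of Definition 1.

- **Optimal efficient aggregation error:** No polynomial-time decoder has asymptotically smaller MSE than the linear estimator. This holds for every quantization codebook and for unequal loads (Theorem 1).
- **A reduction for binary codebooks:** We convert a Gaussian matrix with a prescribed approximate kernel into a $\pm1$ matrix with the same approximate kernel. The output is close to uniform in total variation. This covers the Bernoulli ensemble of [1].
- **Two separated thresholds:** For equal loads $\lambda$ and noise variance at most $N^{1-\epsilon}$, the threshold for efficient exact recovery is $N$ channel uses. If also $\lambda\ge N^{\epsilon}$ and the received signal-to-noise ratio (SNR) is at most $N$, the unrestricted threshold is $N\ln\lambda/\ln\mathrm{SNR}$ (Corollary 1 and Theorem 2).

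*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The $\mathcal N(0,v)$ density is $\varphi_v$, and $\mathcal D_v$ is the law on $\mathbb Z$ proportional to $\varphi_v$. Distances between laws are in total variation. Limits are taken as $N\to\infty$, and $O_P$, $o_P$ denote orders in probability.

## II. System Model

Consider one block of the model update. Let $U\in\mathbb R^{Q\times N}$, $U\ne0$, be the quantization codebook, and let $P\in\mathbb R^{L\times N}$ be the modulation codebook. The entries of $P$ are i.i.d., either standard Gaussian or uniform on $\{\pm1\}$.

Let $x_n$ be the number of devices that send codeword $n$. We take $x_n\sim\mathrm{Poisson}(\lambda_n)$, independently of each other and of $P$. This is the law obtained when a Poisson number of active devices choose codewords independently. We call $\lambda_n$ the *load* of codeword $n$. After channel inversion, a single-antenna BS receives

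$$y=Px+z,\qquad z\sim\mathcal N(0,\sigma^2I),\tag{1}$$

and wants the aggregate $Ux$. Complex codewords with independent $\pm1$ real and imaginary parts give (1) with $L$ equal to twice their length.

Put $\Lambda=\mathrm{diag}(\lambda_n)$ and

$$C=(\Lambda^{-1}+P^TP/\sigma^2)^{-1},\qquad \mathcal E=\mathrm{tr}(UCU^T).\tag{2}$$

The linear estimator $U\big(\mathbb Ex+CP^T(y-P\,\mathbb Ex)/\sigma^2\big)$ has MSE exactly $\mathcal E$ given $P$.

A decoder is *efficient* if it is a polynomial-size randomized circuit. It may depend on $U$, $\Lambda$ and $\sigma$, which have polynomial-length descriptions. Real arithmetic and sampling are carried out to polynomially many bits.

**Definition 1.** Fix $c_0\ge1$ and $\delta<1$. The parameters are *$\kappa$-admissible* if $\kappa\le\lambda_n\le N^{c_0}$ for all $n$, if $N^{-c_0}\le\sigma\le N^{c_0}$, and if one of the following holds:

- **(G)** $P$ is Gaussian and $L\le\delta N$.
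- **(B)** $P$ is binary, $L\le\delta N$, and $\sigma^2\ge\kappa$.
- **(S)** $P$ is Gaussian, $L=N$, and $\sigma^2\ge\kappa(1+N/\lambda_{\min})$.

**Remark 1.** The received SNR is $\sum_n\lambda_n/\sigma^2$. Regime (B) therefore permits received SNRs of order $N$ and larger.

## III. The Proposed Reduction

Let $q$ be prime. The problem $\mathrm{LWE}(k,q,N)$ is to distinguish $(A,\,As+e\bmod q)$ from a uniform pair $(A,b)$. Here $A\in\mathbb Z_q^{N\times k}$ is uniform, $s\in\{\pm1\}^k$ is uniform, and $e$ has i.i.d. $\mathcal D_{k^4}$ entries.

The reduction turns an LWE input into an instance of (1). It turns a uniform input into an instance with a conditionally Gaussian signal, for which linear estimation is optimal. Throughout this section,

$$\ln^2N\le k\le N^{1/20},\qquad q\ge N^{c_0+2},\tag{3}$$

the parameters are $k^{13}$-admissible, and $\eta\in(0,1/6)$ is fixed.

### A. Splitting the Counts

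Almost all the variance of a large Poisson count can be assigned to a discrete Gaussian summand.

**Lemma 1.** *For each $n$, there are $\nu_n\in[(1-2\eta)\lambda_n,\lambda_n]$ and an efficiently samplable integer variable $a_n$ such that $a_n$ plus an independent $\mathcal D_{\nu_n}$ variable is within $e^{-\Omega(k)}$ of $\mathrm{Poisson}(\lambda_n)$.*

*Proof:* See Appendix A. ∎

### B. Generating the Codebook

The next step builds $P$ so that it almost annihilates $k$ prescribed directions.

**Proposition 1.** *Let $B_0\in\mathbb R^{N\times k}$ have i.i.d. $\mathcal N(0,k)$ entries. There are an efficient randomized map $B_0\mapsto P$ and an efficiently computable matrix $S=S(P)\succeq0$ with the following property. Uniformly in $s\in\{\pm1\}^k$, one can write $B_0s=h+r$, where:*

1. *$(P,h)$ is within $o(1)$ of the law in which $P$ follows its ensemble and $h\mid P\sim\mathcal N(0,S)$;*
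2. *$S\preceq k^{-3}C$ with probability $1-o(1)$;*
3. *$r^TC^{-1}r=o_P(1)$.*

*Proof:* See Appendix B. ∎

### C. Generating the Received Signal

Define

$$\Gamma=\mathrm{diag}(\nu_n-k),\qquad D=\begin{pmatrix}\Gamma&0\\0&\sigma^2I\end{pmatrix},\qquad J=\begin{pmatrix}I\\-P\end{pmatrix},$$

and let $C_\Gamma=(\Gamma^{-1}+P^TP/\sigma^2)^{-1}$. For large $N$ we have $(1-3\eta)\Lambda\preceq\Gamma\preceq\Lambda$. Hence

$$J^TD^{-1}J=C_\Gamma^{-1},\qquad (1-3\eta)C\preceq C_\Gamma\preceq C.\tag{4}$$

By Proposition 1 and (4), $JSJ^T\preceq2k^{-3}D\preceq D/2$ with probability $1-o(1)$. The algorithm aborts if this fails.

**Algorithm 1: From LWE to MD-AirComp**

*Input:* $(A,b)$, with entries in $\{0,\dots,q-1\}$.

1. Set $\tilde A=(A+E)/q$ and $t=(b+f)/q$, where $E$ and $f$ have i.i.d. entries uniform on $[0,1)$.
2. Draw each entry of $B_0$ from $\tilde A_{ij}+\mathbb Z$, with weights proportional to $\varphi_k$.
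3. Generate $P$ from $B_0$ by Proposition 1.
4. Draw $(g,\zeta)\sim\mathcal N(0,D-JSJ^T)$, with $g\in\mathbb R^N$ and $\zeta\in\mathbb R^L$.
5. Draw each $w_n$ from $\mathbb Z-t_n$, with weights proportional to $\varphi_k(w_n-g_n)$.
6. Draw $a_1,\dots,a_N$ independently as in Lemma 1.

*Output:* $P$, the reference vector $\tilde x=a+w$, and $y=P\tilde x+\zeta$.

The algorithm does not know the signal hidden in $y$. However, $\tilde x$ is close enough to that signal to measure a decoder's error.

**Proposition 2.** *For either type of input, there is a random vector $x$ with $\|U(x-\tilde x)\|^2/\mathcal E=o_P(1)$ such that the following holds.*

1. *For an LWE input, $(P,x,y)$ is within $o(1)$ of model (1).*
2. *For a uniform input, there is a random vector $d$ such that $(P,d,x,y)$ is within $o(1)$ of the model $x=d+X$, $y=Px+z$. In this model $P$, $d$, $X\sim\mathcal N(0,\Gamma)$ and $z\sim\mathcal N(0,\sigma^2I)$ are independent, and $P$ follows its ensemble.*

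*Proof:* See Appendix C. ∎

## IV. Hardness Analysis

We use either of two assumptions.

**Assumption 1 (Polynomial hardness).** If $q$ and $N$ are polynomially bounded in $k$, then circuits of size polynomial in $k$ have advantage $o(1)$ on $\mathrm{LWE}(k,q,N)$.

**Assumption 2 (Subexponential hardness).** For some $\gamma\in(0,1]$, the advantage is $o(1)$ whenever $q$, $N$ and the circuit size are at most $2^{k^\gamma}$.

Standard LWE in dimension $\Theta(k/\ln q)$ reduces to the $\pm1$-secret version used here [9]. The worst-case decisional shortest vector problem, with approximation factor $q\cdot\mathrm{poly}(k)$, reduces quantumly to standard LWE [8]. Both assumptions therefore follow from the corresponding worst-case hardness for quantum circuits.

**Theorem 1.** *Suppose that Assumption 1 holds and $\kappa=N^\epsilon$ for a fixed $\epsilon>0$, or that Assumption 2 holds and $\kappa=(\ln N)^{27/\gamma}$. Let the parameters be $\kappa$-admissible, and let $\hat m(P,y)$ be an efficient estimator of $Ux$. Then, for every fixed nondecreasing Lipschitz function $\psi:[0,\infty)\to[0,1]$,*

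$$\mathbb E\,\psi\!\left(\frac{\|\hat m-Ux\|}{\sqrt{\mathcal E}}\right)\ge\mathbb E\,\psi\!\left(\frac{\|UC^{1/2}\xi\|}{\sqrt{\mathcal E}}\right)-o(1),\tag{5}$$

*where $\xi\sim\mathcal N(0,I)$ is independent of $P$. In particular,*

$$\liminf_{N\to\infty}\ \mathbb E\,\frac{\|\hat m-Ux\|^2}{\mathcal E}\ge1.\tag{6}$$

*The linear estimator attains equality in (6).*

*Proof:* See Appendix D. ∎

**Remark 2.** The theorem covers AMP with any efficient denoiser and polynomially many iterations. It also covers polynomial-time lattice reduction and polynomial-size neural decoders, however long they were trained. The decoder must take $P$ as an input, so unlimited preprocessing of one fixed $P$ is not covered.

**Corollary 1.** *Under the hypotheses of Theorem 1, every efficient decoder recovers $x$ exactly with probability $o(1)$. This remains true in each of the following situations:*

1. *Polynomially many further random codewords are added, with arbitrary polynomially bounded loads.*
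2. *The regime is (G) or (B), $\sigma^2\le N^{1-\epsilon'}$ for a fixed $\epsilon'>0$, and the decoder is told the number $\sum_nx_n$ of active devices.*

*Proof:* See Appendix D. ∎

**Remark 3.** The convergence analysis in [1] assumes that the codeword length exceeds the number of nonzero counts. Part 1 gives a partial converse. Even if most of the codebook is unused, efficient exact recovery needs asymptotically one real channel use per heavily loaded codeword. Part 2 transfers the hardness of recovery to noisy pooling with uniform $\{0,1\}$ designs, because the total count converts $\pm1$ measurements into $\{0,1\}$ measurements.

## V. Communication Overhead

The following result needs no hardness assumption. It shows that the obstruction in Theorem 1 is computational.

**Theorem 2.** *Fix $\epsilon,\eta\in(0,1)$. Let all loads equal $\lambda\in[\ln^2N,N^{c_0}]$, let $0<\sigma^2\le N^{1-\epsilon}$, and put $\mathrm{SNR}=N\lambda/\sigma^2$. For either ensemble:*

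1. *Exhaustive search recovers $x$ with probability $1-o(1)$ if*
$$L\ln\min\{\mathrm{SNR},N\}\ge(1+\eta)N\ln(\lambda\ln^3N).$$
2. *Recovery with probability $1-o(1)$ requires $L\ln(1+\mathrm{SNR})\ge(1-o(1))N\ln\lambda$.*
3. *If $L\ge(1+\eta)N$, rounding the least-squares solution recovers $x$ with probability $1-o(1)$.*

*Proof:* See Appendix E. ∎

Table I combines Theorem 2 with Corollary 1. It applies to both ensembles.

**Table I. Real channel uses needed for exact recovery**

| Parameters | Unrestricted decoder | Efficient decoder |
|---|---|---|
| $\lambda=N^\beta$, $\sigma^2=N^\alpha$, $0<\beta\le\alpha<1$ | $\left(\frac{\beta}{1+\beta-\alpha}+o(1)\right)N$ | $(1+o(1))N$, under Assumption 1 |
| $\lambda=\sigma^2=(\ln N)^{27/\gamma}$ | $\Theta(N\ln\ln N/\ln N)$ | $(1+o(1))N$, under Assumption 2 |

A gap persists at $L=N$ for Gaussian codebooks. If $\lambda=N^\beta$ with $0<\beta<1$, and $N^{1-\beta+\epsilon}\le\sigma^2\le N^{1-\epsilon}$, then exhaustive search succeeds. Under Assumption 1, every efficient decoder fails.

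## VI. Conclusions

Under LWE and the conditions of Definition 1, linear estimation is an asymptotically optimal efficient receiver for single-antenna MD-AirComp. This holds even when the histogram is uniquely determined by the received signal. In this regime, a constant-factor gain in MSE requires a change to the system, such as a designed codebook, and cannot come from a better decoder alone.

We do not prove hardness for bounded loads, for noiseless binary measurements, or for multiple receive antennas. In particular, the lightly loaded experiments of [1] lie outside our theorems.

## Appendix

### A. Proof of Lemma 1

Poisson summation gives, uniformly in $c\in\mathbb R$ and $v\ge1$,

$$\sum_{j\in\mathbb Z}\varphi_v(j-c)=1+O(e^{-2\pi^2v}).\tag{7}$$

We use three consequences, each with error $e^{-\Omega(k)}=N^{-\omega(1)}$.

- **(F1)** If $v,v'\ge k$, then $\mathcal D_v*\mathcal D_{v'}$ is close to $\mathcal D_{v+v'}$. Indeed, $\varphi_v(j)\varphi_{v'}(i-j)=\varphi_{v+v'}(i)\varphi_{vv'/(v+v')}(j-c_i)$ for some $c_i$, and we sum over $j$.
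- **(F2)** If $X\sim\mathcal N(0,v)$ and $j\in\mathbb Z$ is drawn with weights $\varphi_k(j-X)$, then $j$ is close to $\mathcal D_{v+k}$.
- **(F3)** If $t$ is uniform on $[0,1)$ and a point of $t+\mathbb Z$ is drawn with weights $\varphi_k$, then that point is close to $\mathcal N(0,k)$.

Put $\mu=\lambda_n/k\ge k^5$. By Stirling's formula, the $\mathrm{Poisson}(\mu)$ mass at $\lfloor\mu\rfloor+j$ is $(1+o(1))\varphi_\mu(j)$, uniformly for $|j|\le\mu^{3/5}$. Let $\mathcal D'$ be $\mathcal D_\mu$ conditioned on this range. It is within $O(e^{-\mu^{1/5}/2})=e^{-\Omega(k)}$ of $\mathcal D_\mu$. For large $N$, $\mathrm{Poisson}(\mu)$ is thus a mixture of $\lfloor\mu\rfloor+\mathcal D'$, with weight $1-\eta$, and a second law.

Write a $\mathrm{Poisson}(\lambda_n)$ variable as a sum of $k$ independent such mixtures. By Hoeffding's inequality, at least $k'=\lceil(1-2\eta)k\rceil$ of them use the first component, except with probability $e^{-2\eta^2k}$. Remove the $\mathcal D'$ summands from the first $k'$ of these, and call the remainder $a_n$. Set $a_n=0$ on the exceptional event.

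Outside that event, the removed summands are i.i.d. and independent of $a_n$. By (F1), their sum is within $e^{-\Omega(k)}$ of $\mathcal D_{\nu_n}$, where $\nu_n=k'\mu$. ∎

### B. Proof of Proposition 1

*1) Regime (G).* Set $\tau=\sigma/k^3$ and $\Sigma(P)=(I+P^TP/\tau^2)^{-1}$. Since $\lambda_{\min}\ge k^6$,

$$\Sigma\preceq I,\qquad \mathrm{tr}\,\Sigma\ge(1-\delta)N,\qquad C^{-1}\preceq k^{-6}\Sigma^{-1}.\tag{8}$$

For $0\le i\le L$, define a law $\mu_i$ on pairs $(P,B)$. The rows of $P$ are independent. The first $i$ are uniform on $\{\pm1\}^N$, and the rest are standard Gaussian. Given $P$, the $k$ columns of $B$ are i.i.d. $\mathcal N(0,\Sigma(P))$.

Draw $(P_1,B_1)\sim\mu_0$ independently of $B_0$, and put

$$B=B_0(B_0^TB_0)^{-1/2}(B_1^TB_1)^{1/2}.$$

Choose $O$ uniformly among the orthogonal matrices with $OB_1=B$, and set $P=P_1O^T$. Given $B_1$, the matrix $B$ is a uniform rotation of $B_1$. Hence $O$ is Haar distributed and independent of $(P_1,B_1)$. Rotation invariance gives $(P,B)\sim\mu_0$.

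We have $B_0=BR$, where $R=(B_1^TB_1)^{-1/2}(B_0^TB_0)^{1/2}$. Let $\theta=\mathbb E\,\mathrm{tr}\,\Sigma(P_1)$ and $c^2=kN/\theta=O(k)$. Replacing a row of $P_1$ changes the trace by at most one, so its variance is $O(N)$ by the Efron–Stein inequality. Gaussian second moments then give

$$\mathbb E\|B_1^TB_1/\theta-I\|_F^2+\mathbb E\|B_0^TB_0/(kN)-I\|_F^2=O(k^2/N).$$

Consequently, $\|R-cI\|=O_P(ck/\sqrt N)$. Define

$$h=cBs,\qquad r=B(R-cI)s,\qquad S=c^2k\,\Sigma(P).\tag{9}$$

Claim 1 holds because $\|s\|^2=k$. Claim 2 follows from (8), which gives $S\preceq O(k^{-4})C$. Finally, $\mathbb E\|\Sigma^{-1/2}B\|_F^2=Nk$, so

$$r^TC^{-1}r\le k^{-6}\|\Sigma^{-1/2}B\|_F^2\,\|R-cI\|^2\,k=O_P(1/k).$$

*2) Regime (S).* Put $\theta=\lceil k^3+k^6N/\lambda_{\min}\rceil$. Admissibility gives $\theta\le N/2$ and $\sigma^2\ge k^7\theta$. Repeat the construction with $\Sigma(P)$ equal to the projector onto the $\theta$ lowest right singular directions of $P$, and with $c^2=kN/\theta$. Claim 1 follows as before.

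Szarek's theorem [18] states that the $\theta$-th smallest singular value of a square standard Gaussian matrix is $O(\theta/\sqrt N)$, except with probability $O(e^{-\Omega(\theta^2)})$. On this event, $I/\lambda_{\min}+P^TP/\sigma^2$ has eigenvalues at most $2k^{-6}\theta/N$ on the range of $\Sigma$. This matrix dominates $C^{-1}$ and commutes with $\Sigma$. Therefore $S\preceq2k^{-4}C$.

Now $B_1^TB_1$ is Wishart with $\theta$ degrees of freedom, so $\|R-cI\|=O_P(ck/\sqrt\theta)$. Also $\|B\|_F^2=O_P(\theta k)$, and hence $\|r\|^2=O_P(k^5N/\theta)$. Since $r$ lies in the range of $\Sigma$, we get $r^TC^{-1}r=O_P(1/k)$.

*3) Regime (B).* Begin with the pair $(P,B)\sim\mu_0$ from part 1. We replace the rows of $P$ one at a time, keeping $B$ fixed, to obtain a pair within $o(1)$ of $\mu_L$. The identity $B_0=BR$ is preserved. All three claims then follow from (8) and (9), exactly as in part 1. Note that $\tau\ge k^2$ in this regime.

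We first need a sampler for nearly balanced sign vectors. Its proposal resembles the self-balancing walk of [19], but here we need a prescribed output law.

**Lemma 2.** *Suppose that the rows $\beta_1,\dots,\beta_N$ of $B$ satisfy $\|\beta_j\|^2\le4k$, and that $\tau\ge k^2$. Then the law*

$$\pi(p)\propto\exp\big(-\|B^Tp\|^2/(2\tau^2)\big),\qquad p\in\{\pm1\}^N,$$

*has an efficient exact rejection sampler with acceptance probability at least $1/2-o(1)$.*

*Proof:* Let $V_j=\tau^2I+\sum_{i>j}\beta_i\beta_i^T$, and let $f_j$ be the $\mathcal N(0,V_j)$ density. Starting from $z_0=0$, choose $p_j=\pm1$ with probability proportional to $f_j(z_{j-1}+p_j\beta_j)$, and set $z_j=z_{j-1}+p_j\beta_j$. Define

$$\omega_j=\frac{f_j(z_{j-1}+\beta_j)+f_j(z_{j-1}-\beta_j)}{2f_{j-1}(z_{j-1})}.$$

The proposal probability of $p$, multiplied by $\prod_j\omega_j$, telescopes to $2^{-N}f_N(B^Tp)/f_0(0)$. This is proportional to $\pi(p)$.

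Put $\ell_j=\beta_j^TV_j^{-1}\beta_j\le4/k^3$ and $t_j=\beta_j^TV_j^{-1}z_{j-1}$. The rank-one update formulas give

$$\omega_j=\sqrt{1+\ell_j}\;e^{-\ell_j/2}\cosh(t_j)\,e^{-t_j^2/(2(1+\ell_j))}.$$

We have $\ln\cosh t\le t^2/2-t^4/17$ for $|t|\le1$, and $\ln\cosh t\le0.44t^2$ for $|t|\ge1$. Hence, for every value of $t_j$,

$$\ln\omega_j\le\ln\cosh t_j-(1-\ell_j)t_j^2/2\le2\ell_j^2.$$

Moreover, $\sum_j\ln(1+\ell_j)=\ln\det(V_0/\tau^2)\le k\ln N$. It follows that $\sum_j\ell_j^2\le8k^{-2}\ln N=o(1)$, so $\prod_j\omega_j\le2$ for large $N$. Accepting with probability $\frac12\prod_j\omega_j$ therefore produces $\pi$.

By Fourier inversion, the acceptance probability is half of

$$\frac{\int e^{-\tau^2\|u\|^2/2}\prod_j\cos(\beta_j^Tu)\,du}{\int e^{-u^TV_0u/2}\,du}.$$

On the ball $\|u\|^2\le1/(4k)$ we have $|\beta_j^Tu|\le1$, and we use $\cos t\ge e^{-t^2/2-t^4}$. Taking $u\sim\mathcal N(0,V_0^{-1})$, the ball contributes at least

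$$1-\Pr\{\|u\|^2>1/(4k)\}-3\sum_j(\beta_j^TV_0^{-1}\beta_j)^2\ge1-16/k^2.$$

Here we used Markov's inequality and $\sum_j\beta_j^TV_0^{-1}\beta_j\le k$. The complement of the ball contributes, in absolute value, at most

$$\det(V_0/\tau^2)^{1/2}\Pr\{\chi_k^2>\tau^2/(4k)\}\le(2N)^{k/2}e^{-k^3/16}=o(1).\qquad∎$$

The replacement step follows Lindeberg's method; see [20] for its use in communications. We need it in total variation, with $B$ retained.

**Lemma 3.** *There is an efficient map that changes only row $i$ of $P$ and takes $\mu_{i-1}$ to within $O(k^{3/2}N^{-5/4})$ of $\mu_i$.*

*Proof:* Let $P'$ be $P$ without row $i$, and write $\Sigma=\Sigma(P')$. Consider the reference law of $(P',B)$ in which the columns of $B$ are i.i.d. $\mathcal N(0,\Sigma)$ given $P'$. Inserting a row $p$ multiplies the conditional density of $B$ by

$$W(p)=(1+p^T\Sigma p/\tau^2)^{k/2}\exp\big(-\|B^Tp\|^2/(2\tau^2)\big).$$

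Let $\Delta_p$ denote expectation over a Gaussian $p$ minus expectation over a binary $p$. Relative to the reference law, the densities of $(P',B)$ under $\mu_{i-1}$ and $\mu_i$ differ by $\Delta_pW(p)$.

*Comparing the marginals.* Fix $P'$. Put $T=\tau^2+\mathrm{tr}\,\Sigma\ge(1-\delta)N$. For independent $p,p'$, define

$$u=\frac{p^T\Sigma p'}{T},\qquad \alpha=\frac{p^T\Sigma p-\mathrm{tr}\,\Sigma}{T},\qquad \alpha'=\frac{p'^T\Sigma p'-\mathrm{tr}\,\Sigma}{T}.$$

A two-dimensional Gaussian integral for each column of $B$ gives

$$F:=\mathbb E_B[W(p)W(p')]=\left(1-\frac{u^2}{(1+\alpha)(1+\alpha')}\right)^{-k/2}.$$

Thus $\mathbb E_B(\Delta_pW)^2=\Delta_p\Delta_{p'}F$.

Let $m=\max\{|u|,|\alpha|,|\alpha'|\}$. Since $\|\Sigma\|\le1$, the Hanson–Wright inequality [21] gives

$$\Pr\{m>t\}\le6e^{-\Omega(N\min\{t^2,t\})}\tag{10}$$

for each choice of the laws of $p$ and $p'$. In particular, $\mathbb Em^5=O(N^{-5/2})$. On $\{m\le N^{-1/4}\}$, Taylor's theorem gives $F=F_0+O(k^3m^5)$, where

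$$F_0=1+\frac k2u^2\big(1-\alpha-\alpha'+\alpha^2+\alpha'^2+\alpha\alpha'\big)+\frac{k(k+2)}8u^4.$$

The complementary event has probability $e^{-\Omega(\sqrt N)}$. Since $F\le(1+\|p\|^2)^{k/2}$, both $F$ and $F_0$ have second moment $e^{O(k\ln N)}$. By Cauchy–Schwarz and (3), that event contributes $e^{-\Omega(\sqrt N)}$.

The operator $\Delta_p$ annihilates polynomials of degree at most three. On a quartic, it returns twice the sum of the coefficients of $p_1^4,\dots,p_N^4$. Every term of $F_0$ other than $u^2\alpha\alpha'$ and $u^4$ has degree at most two in $p$ or in $p'$. For these two terms,

$$\Delta_p\Delta_{p'}(u^2\alpha\alpha')=\frac4{T^4}\sum_{j,l}\Sigma_{jl}^2\Sigma_{jj}\Sigma_{ll},\qquad \Delta_p\Delta_{p'}(u^4)=\frac4{T^4}\sum_{j,l}\Sigma_{jl}^4.$$

Each is at most $4N/T^4$. Hence $\mathbb E_B(\Delta_pW)^2=O(k^3N^{-5/2})$, uniformly in $P'$. The two marginal laws of $(P',B)$ are therefore within $O(k^{3/2}N^{-5/4})$.

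*Drawing the new row.* Under $\mu_i$, the conditional law of row $i$ given $(P',B)$ is $\pi'(p)\propto\pi(p)(1+\alpha)^{k/2}$. The row-norm condition of Lemma 2 fails with probability at most $Ne^{-\Omega(k)}=N^{-\omega(1)}$.

Let $\mathcal B=\{p:|\alpha|>N^{-1/4}\}$. By (10) and Markov's inequality, $\pi'(\mathcal B)\le e^{-\Omega(\sqrt N)}$, except with probability $e^{-\Omega(\sqrt N)}$. The same holds for $\pi(\mathcal B)$, because $\pi/\pi'\le(1+N)^{k/2}$. Outside $\mathcal B$, we have $(1+\alpha)^{k/2}\in[1/2,2]$.

Draw from $\pi$ and accept with probability $\min\{1,(1+\alpha)^{k/2}/2\}$, stopping each rejection loop after $N$ trials. This samples $\pi'$ with average error $N^{-\omega(1)}$. ∎

Applying Lemma 3 for $i=1,\dots,L$ gives total error $O(k^{3/2}N^{-1/4})=o(1)$. This completes the proof of Proposition 1. ∎

### C. Proof of Proposition 2

By (F3), $B_0$ is within $o(1)$ of an i.i.d. Gaussian matrix, so Proposition 1 applies.

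For an LWE input, put $v=B_0s+e'$, where $e'=(e+f-Es)/q$. Then $v\equiv t\pmod 1$. Since $\|e'\|=O_P(k^2\sqrt N/q)$ and $\|P\|_F=O_P(N)$, condition (3) gives $e'^TC^{-1}e'=o_P(1)$. For a uniform input, draw an independent $s\in\{\pm1\}^k$ and put $v=B_0s$.

In both cases $s$ is independent of steps 2 and 3, and $v=h+r'$ with $r'^TC^{-1}r'=o_P(1)$. Define

$$x=\tilde x+v,\qquad X=g+v,\qquad z=\zeta-Pv.$$

Then $y=Px+z$ and $(X,z)=(g,\zeta)+Jh+Jr'$.

Condition on everything preceding step 4. The vector $(g,\zeta)$ is then Gaussian with covariance at least $D/2$. By (4), removing the shift $Jr'$ changes the law by at most $(r'^TC_\Gamma^{-1}r')^{1/2}=o_P(1)$. Under the law in claim 1 of Proposition 1, the remaining sum $(g,\zeta)+Jh$ is $\mathcal N(0,D)$ given $P$. Thus $(P,X,z)$ is within $o(1)$ of independent variables, with $X\sim\mathcal N(0,\Gamma)$ and $z\sim\mathcal N(0,\sigma^2I)$.

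Under that same law, $\mathbb E[\|Uh\|^2\mid P]\le k^{-3}\mathcal E$ whenever claim 2 holds. Also $\|Ur'\|^2\le\mathcal E\,r'^TC^{-1}r'$. Hence $\|Uv\|^2/\mathcal E=o_P(1)$.

*LWE input.* Since $v\equiv t\pmod 1$, each $w_n+v_n$ is an integer. Given all earlier variables, these integers are independent, with weights $\varphi_k(\cdot-X_n)$. By (F2) and Lemma 1, $x=a+(w+v)$ has the required Poisson law, independently of $(P,z)$, up to a joint error of $o(1)$.

*Uniform input.* Now $t$ is uniform and independent of $(P,g,\zeta,v)$, and so is $(-t-g)\bmod1$. The conditional law of $w-g$ depends only on this residue. Therefore $d=a+w-g$ is independent of $(P,X,z)$, and $x=d+X$. ∎

### D. Proofs of Theorem 1 and Corollary 1

Under Assumption 1, take $k=\lfloor N^{\min\{\epsilon/13,1/20\}}\rfloor$. Under Assumption 2, take $k=\lceil(\ln N)^{2/\gamma}\rceil$. Let $q$ be a prime in $[N^{c_0+2},3N^{c_0+2}]$. For large $N$, (3) holds and $k^{13}\le\kappa$. In either case, circuits of size polynomial in $N$ have advantage $o(1)$ on $\mathrm{LWE}(k,q,N)$.

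Run Algorithm 1, and accept with probability

$$\psi\big(\|\hat m(P,y)-U\tilde x\|/\sqrt{\mathcal E}\big).$$

Since $\psi$ is bounded and Lipschitz, Proposition 2 lets us replace $\tilde x$ by $x$ at a cost of $o(1)$. On an LWE input, the acceptance probability is therefore the left side of (5), up to $o(1)$.

In the model for a uniform input, $x$ given $(P,d,y)$ is Gaussian with covariance $C_\Gamma$. Anderson's inequality [22] states that translating a centered Gaussian vector cannot increase its probability of lying in a centered ball. It follows that enlarging the covariance cannot increase this probability either. With (4), the acceptance probability is at least

$$\mathbb E\,\psi\big(\sqrt{1-3\eta}\,\|UC^{1/2}\xi\|/\sqrt{\mathcal E}\big)-o(1).$$

This is at least the right side of (5) minus $3\eta\,\mathrm{Lip}(\psi)$. The two acceptance probabilities differ by $o(1)$, and $\eta$ is arbitrary. This proves (5).

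The variable $Z=\|UC^{1/2}\xi\|^2/\mathcal E$ has mean one and second moment at most three. Thus $\mathbb E\min\{Z,T\}\ge1-3/(4T)$. Apply (5) with $\psi(t)=\min\{t^2,T\}/T$, and let $T\to\infty$ to obtain (6). ∎

For Corollary 1, take $U=I$ and $\psi(t)=\min\{1,t/t_0\}$. Since $\mathbb Ee^{-uZ}\le(1+2u)^{-1/2}$ for $u\ge0$, we have $\Pr\{Z\le t_0^2\}\le\sqrt e\,t_0$. Hence (5) bounds the probability of exact recovery by $\sqrt e\,t_0+o(1)$, for every $t_0>0$.

For part 1, generate the additional columns and counts, and add their contribution to $y$. A decoder for the larger instance then solves the original one.

For part 2, take an instance with $\lfloor(1-\delta)N/2\rfloor$ extra rows. It is admissible with $(1+\delta)/2$ in place of $\delta$. Run the decoder on the original rows with every candidate total up to $2\sum_n\lambda_n$. The true total is in this range with probability $1-o(1)$. Output the integer candidate with the smallest residual on the extra rows. By (11) and (12) below, each wrong candidate beats $x$ with probability $e^{-\Omega(N\min\{1,\sigma^{-2}\})}=N^{-\omega(1)}$. We thus obtain a decoder that is not told the total and loses only $o(1)$ in success probability. ∎

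### E. Proof of Theorem 2

*Part 1.* Put $\rho=\sqrt\lambda\ln N$. With probability $1-o(1)$, all $|x_n-\lambda|\le\rho$. The decoder minimizes $\|y-Px'\|$ over integer vectors $x'$ in this box. For a fixed integer vector $u\ne0$, the probability that $x+u$ is at least as good as $x$ is at most

$$\phi(u)^L,\qquad \phi(u)=\mathbb E\,e^{-(p^Tu)^2/(8\sigma^2)},\tag{11}$$

where $p$ is a row of $P$. We sum over $\|u\|_\infty\le2\rho$. Let $j_0=\lceil N/\ln^3N\rceil$, and note that the hypothesis implies $L\ge N/\ln N$.

Since $\mathbb E(p^Tu)^4\le3\|u\|^4$, the Paley–Zygmund inequality gives

$$\phi(u)\le e^{-\Omega(\min\{1,\|u\|^2/\sigma^2\})}.\tag{12}$$

There are $e^{O(j\ln N)}$ vectors with $j<j_0$ nonzero entries. Each has $\phi(u)^L\le e^{-\Omega(j\ln^2N)}$, so their total contribution is $o(1)$.

For the remaining vectors, let $t\ge1$ be the $j_0$-th largest absolute entry. For large $N$, at most

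$$\binom N{j_0}(4\rho+1)^{j_0}(2t+1)^N\le(4t)^N$$

vectors have a given $t$. By the Erdős–Littlewood–Offord inequality [23], a binary $p$ puts $p^Tu$ in any open interval of length $2t$ with probability $O(j_0^{-1/2})$. The same bound is immediate for Gaussian $p$. Hence $\phi(u)=O((1+\sigma/t)/\sqrt{j_0})$.

Put $a=16t^2\le\lambda\ln^3N$ and $M(a)=\min\{N,Na/\sigma^2\}\ge N^\epsilon$. The vectors at level $t$ contribute at most

$$a^{N/2}M(a)^{-(1/2-o(1))L}.$$

The ratio $\ln a/\ln M(a)$ increases with $a$, and $M(\lambda\ln^3N)\ge\min\{\mathrm{SNR},N\}$. The hypothesis therefore gives $N\ln a\le L\ln M(a)/(1+\eta)$. Each of the at most $2\rho$ levels contributes $N^{-\Omega(L)}$, which proves part 1.

*Part 2.* We have $H(x)\ge\frac N2\ln\lambda$ and $I(x;y\mid P)\le\frac L2\ln(1+\mathrm{SNR})$. Let the error probability be $p_e=o(1)$. Given an error, each count has mean at most $\lambda/p_e$. Fano's argument and the maximum entropy of a nonnegative integer variable with a given mean yield

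$$H(x\mid P,y)\le\ln2+p_eN\ln\big(e(1+\lambda/p_e)\big)=o(N\ln\lambda).$$

Combining the three bounds proves part 2.

*Part 3.* For $L\ge(1+\eta)N$, the smallest singular value of $P$ is $\Omega(\sqrt N)$ with probability $1-o(1)$ [24]. Each coordinate of the least-squares error is then Gaussian with variance $O(N^{-\epsilon})$. A union bound shows that all coordinates are smaller than $1/2$ in absolute value with probability $1-o(1)$. ∎
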